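# THE PRICE OF NOT KNOWING THE GROUP SIZE IN BLIND PARETO FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind Pareto Fairness (BPF) protects groups whose members are unknown, but it must be told how large those groups are. We ask what it costs to be blind to the size as well. For cross-entropy and convex hypothesis classes we give the exact answer. If the size is only known to lie in $[\rho_0,\rho_1]$, one classifier comes within

$$\log\Big(1+\frac1e\log\frac{\rho_1}{\rho_0}\Big)$$

of the optimal worst-group risk at every size simultaneously, and no smaller bound holds in general. The classifier minimizes a fixed objective that weights each sample inversely to the rank of its loss. With $\rho_1=1$, every fixed tuning of BPF has worst-case regret of order at least $\log(1/\rho_0)$, which is exponentially larger. The formula follows from a general identity: the price of serving a family of rank-weighted risks with one classifier is the Shannon capacity of their weight functions. We also find the exact price with several classifiers, with a fixed number of labels, and against a learner that observes the groups.

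## 1 INTRODUCTION

When demographic records are unavailable, a model can be trained to perform well on every subpopulation of mass at least $\rho$ (Hashimoto et al. (2018); Duchi & Namkoong (2021)). Martinez et al. (2021) combine this objective with Pareto efficiency in BPF, and show that the choice of $\rho$ matters greatly. Below a critical size the optimal classifier is uniform and ignores the data, while a large $\rho$ leaves small groups exposed. Their experiments train a separate model for each of eight sizes.

A designer who cannot identify the groups is unlikely to know their sizes, and typically deploys one model. An auditor may later choose any $\rho$ and compare that model with the BPF solution for that $\rho$. We determine how large the gap must be.

**Main Contributions.** We show that training with one set of rank weights and evaluating with another costs at most the relative entropy between the weights. One sequence of classification problems makes this bound tight for all bounded weights at once. Choosing a size-blind objective is therefore equivalent to designing a universal source code.

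We solve this design problem for any interval of sizes and any number $m$ of deployed classifiers. The price is $\log(1+\frac1{em}\log\frac{\rho_1}{\rho_0})$. In particular, one classifier serves all sizes between 1% and 100% to within one nat, whatever the distribution and the number of labels.

With $K$ labels and no lower bound on the size, the exact price is $\log(1+\log K)$. It is $\log\sum_{j\le K}1/j$ if the hypothesis class is unrestricted.

Finally, we compute the minimax price of not observing the groups, a price that Martinez et al. (2021) bound from above for BPF. It equals $\log(1/\rho)$. BPF can pay arbitrarily more, whereas our classifier is optimal up to a doubly logarithmic term.

## 2 RELATED WORK

The worst-group risk at size $\rho$ is the conditional value at risk (CVaR). Mixtures of CVaRs are the spectral risks of Acerbi (2002), whose optimization is studied by Mehta et al. (2023). Two approaches postpone the choice of level until after training. Zhai et al. (2021) reweight a fixed ensemble for each level, and Singh et al. (2024) give the level to the model as an input. In both, the predictions depend on the chosen level. We require one set of predictions to compete with the optimum at every level.

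The closest guarantees come from simultaneous optimization. Goel & Meyerson (2006) and Goel et al. (2009) approximate all sums of the $k$ smallest utilities over a convex set, within a factor logarithmic in the spread of the attainable utilities. Our main bound does not depend on that spread. Theorem 3.6(a), which does, adapts their idea of averaging solutions for different $k$. For sums of the $k$ largest of $n$ costs, $O(\epsilon^{-1}\log n)$ solutions give a $(1+\epsilon)$-approximation, and a single solution can lose a factor $\Omega(\sqrt n)$ (see Gupta et al. (2023)). We obtain the exact additive trade-off for cross-entropy.

Two further ideas are borrowed. For constant weights, inequality (7) below is the optimality condition of log-optimal portfolios (Bell & Cover (1988)). The coding problem that we reach is a continuous version of coding a monotone source, solved on finite alphabets by Ryabko (1979), whose weights $(k-1)^{k-1}/k^k\sim1/(ek)$ are the discrete counterpart of ours. Coding by rank is also classical (Elias (1975)). To our knowledge, the equivalence with subgroup robustness and the resulting prices are new.

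## 3 PROBLEM FORMULATION

### 3.1 SUBGROUP ROBUSTNESS

An *instance* consists of a distribution $p(X,Y)$ with finitely many labels and a class $\mathcal H$ of probabilistic classifiers. The class is closed under averaging of predicted probabilities and contains the uniform classifier. Unless stated otherwise, the loss is $\ell_h=-\log h_Y(X)$. Logarithms are natural and $0\cdot\infty=0$.

A partition $p(A\mid X,Y)$ has group risks $R_a(h)=E[\ell_h\mid A=a]$. Let $\ell_h^\downarrow$ be the non-increasing rearrangement of $\ell_h$ on $(0,1)$. The worst-group risk at size $\rho$ is

$$W_\rho(h)=\sup_{p(A=1)\ge\rho}R_1(h)=\frac1\rho\int_0^\rho\ell_h^\downarrow(t)\,dt. \tag{1}$$

BPF selects a Pareto-efficient minimizer of $W_\rho$. Martinez et al. (2021) derive this form for $\rho\le1/2$ and also propose it for larger sizes.

A *spectrum* is a non-increasing probability density $\sigma$ on $(0,1)$. Define

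$$W_\sigma(h)=\int_0^1\sigma\,\ell_h^\downarrow,\qquad R^*(\sigma)=\inf_{g\in\mathcal H}W_\sigma(g),\qquad \mathrm{Reg}_\sigma(h)=W_\sigma(h)-R^*(\sigma).$$

We identify the size $\rho$ with the spectrum $u_\rho=\rho^{-1}\mathbf 1_{(0,\rho]}$. Ordinary risk minimization is the case $\rho=1$.

### 3.2 SIZE-BLIND FAIRNESS

For a family $\Sigma$ of sizes or spectra, the price of serving all of $\Sigma$ with $m$ classifiers is

$$\pi_m(\Sigma)=\inf_{h_1,\dots,h_m\in\mathcal H}\ \sup_{\sigma\in\Sigma}\ \min_j\ \mathrm{Reg}_\sigma(h_j). \tag{2}$$

Let $\Pi_m(\Sigma)$ be its supremum over instances. The classifiers may depend on the instance in any way, so lower bounds on $\Pi_m$ apply to every method.

Our first result transfers optimality from one spectrum to another. Write $D(\sigma\|w)=\int\sigma\log(\sigma/w)$.

**Lemma 3.1.** *Let $\sigma,w$ be spectra with $\sigma\le Mw$. In every instance, $\mathrm{Reg}_w(h)\le\delta$ implies*

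$$\mathrm{Reg}_\sigma(h)\le D(\sigma\|w)+M\delta+2\sqrt{M\delta}.$$

The losses need not be bounded. The next lemma shows that no other training principle gives a better general guarantee.

**Lemma 3.2.** *For each $n\ge2$ there is an instance, with no features and with $\mathcal H$ the whole simplex, in which every classifier $h$ has an associated probability density $v_h$ on $(0,1)$ satisfying*

$$\mathrm{Reg}_\sigma(h)\ge D(\sigma\|v_h)-\frac{\|\sigma\|_\infty+2}{n}$$

*for all bounded spectra $\sigma$. If $h_n$ minimizes $W_w$ in the $n$-th instance, with $w$ bounded, then $\liminf_n\mathrm{Reg}_\sigma(h_n)\ge D(\sigma\|w)$.*

Together, the two lemmas reduce the worst case of (2) to a question about densities.

**Theorem 3.3.** *For every uniformly bounded family $\Sigma$ of spectra,*

$$\Pi_m(\Sigma)=\inf_{w_1,\dots,w_m}\ \sup_{\sigma\in\Sigma}\ \min_j D(\sigma\|w_j),$$

*where the infimum is over probability densities on $(0,1)$.*

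For $m=1$, the right side is the capacity of the channel that takes $\sigma\in\Sigma$ as input and outputs a sample from $\sigma$. This is the redundancy–capacity theorem (Haussler (1997)), which our proofs do not need.

For an interval of sizes the optimum is explicit. Given $0<\rho_0\le\rho_1\le1$, put $L=\log(\rho_1/\rho_0)$ and $C=1+L/e$. Define the *harmonic spectrum*

$$w^\circ(t)=\frac1C\begin{cases}1/\rho_0,&t\le\rho_0,\\ 1/(et),&\rho_0<t\le\rho_1,\\0,&t>\rho_1.\end{cases} \tag{3}$$

**Theorem 3.4.** *For every $m\ge1$,*

$$\Pi_m([\rho_0,\rho_1])=\log\Big(1+\frac{L}{em}\Big). \tag{4}$$

*Every minimizer $h^\circ$ of $W_{w^\circ}$ satisfies $W_\rho(h^\circ)\le R^*(\rho)+\log C$ for all $\rho\in[\rho_0,\rho_1]$.*

The classifier $h^\circ$ is also efficient across sizes. Since $w^\circ$ is a mixture of the $u_\rho$ with full support on the interval, no classifier can lower the worst-group risk at one such size without raising it at another.

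The guarantee extends to other robust objectives. Suppose $p$ is uniform on $n$ samples and $[\rho_0,\rho_1]=[1/n,1]$. Then $h^\circ$ is within $\log(1+\frac1e\log n)$ of optimal for *every* objective $\sup_q\{\sum_iq_i\ell_h(x_i,y_i)-\phi(q)\}$, where $q$ ranges over probability vectors and $\phi$ is permutation invariant. Indeed, the supremum may be taken over sorted weights applied to sorted losses, and each such weighted sum is a mixture of the $W_{k/n}$. This includes $\chi^2$-robust optimization at every radius.

We now compare with BPF trained at a size $r$. Its algorithm enforces efficiency by requiring $p(A=1\mid X,Y)\ge\epsilon$, where $\epsilon<r$. The resulting objective has the two-level spectrum $w_{r,\epsilon}$, equal to $1/r$ up to $(r-\epsilon)/(1-\epsilon)$ and to $\epsilon/r$ afterwards.

**Lemma 3.5.** *However ties are broken, the worst-case regret at size $\rho$ of a minimizer of $W_{w_{r,\epsilon}}$ is $D(u_\rho\|w_{r,\epsilon})$. For $\epsilon=0$, this is $\log(r/\rho)$ if $\rho\le r$ and is infinite if $\rho>r$. For every fixed $0\le\epsilon<r\le1$, its supremum over $\rho\in[\rho_0,1]$ is at least $\frac13\log(1/\rho_0)-\log2$.*

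Thus training BPF at the smallest plausible size is not a safe choice in terms of regret.

### 3.3 A FIXED NUMBER OF LABELS

The instances in Lemma 3.2 have many labels. With $K\ge2$ labels, the price stays finite as $\rho_0\to0$. Write $H_K=\sum_{j\le K}1/j$.

**Theorem 3.6.**

*(a) Every instance satisfies $\pi_1([\rho_0,\rho_1])\le\log\big(1+R^*(\rho_0)-R^*(\rho_1)\big)$.*

*(b) The supremum of $\pi_1([\rho_0,1])$ over $\rho_0>0$ and instances with $K$ labels is $\log(1+\log K)$.*

*(c) If $\mathcal H$ is required to contain all classifiers, this supremum is $\log H_K$. The classifier that gives probability $1/(jH_K)$ to the $j$-th most likely label has at most this regret at every size. For the Brier score the corresponding supremum is $\theta+\|v\|_2^2$, where $v_j=\frac12(1/j-\theta)_+$ and $\theta$ is chosen so that $\sum_{j\le K}v_j=1$.*

*(d) For fixed $K$ and $\rho_0<1$, the supremum of the cross-entropy price $\pi_1([\rho_0,1])$ over instances lies between $\log(\Lambda/12)$ and $\log(1+\Lambda)$, where $\Lambda=\min\{\log K,\log(1/\rho_0)\}$.*

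By (d), about $1/\rho_0$ labels already force the price $\Pi_1([\rho_0,1])$ up to an additive constant.

The critical size $\rho^*=K\,E[\min_yp(y\mid X)]$ gives another way to dispense with $\rho_0$. Martinez et al. (2021) show that the uniform classifier is optimal for all $\rho\le\rho^*$ when $p(y\mid x)>0$. Mix it with $h^\circ$ for the interval $[\rho^*,1]$, in proportions $1:C$. The mixture exceeds the loss of each component by at most the logarithm of that component's inverse weight. Its regret is therefore at most $\log(2+\frac1e\log\frac1{\rho^*})$ at every size in $(0,1]$.

### 3.4 UNKNOWN GROUPS

So far the benchmark knows the size but not the groups. Martinez et al. (2021) also consider a benchmark that observes the partition. The price of blindness of $h$ against that benchmark is

$$B_\rho(h)=\sup_{A:\ \min_ap(a)\ge\rho}\Big[\max_aR_a(h)-\inf_{g\in\mathcal H}\max_aR_a(g)\Big].$$

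**Theorem 3.7.** *Let $0<\rho\le1/2$.*

*(a) The supremum over instances of $\inf_hB_\rho(h)$ is $\log(1/\rho)$. Ordinary risk minimization achieves this bound.*

*(b) With $\rho_1=1$, we have $B_\rho(h^\circ)\le\log(1/\rho)+\log(e+\log(1/\rho_0))$.*

*(c) For every $N$ there is an instance with $N+1$ labels in which BPF, trained at the correct size $\rho$, has $B_\rho\ge(1-\rho)\log N-\log2$.*

In the worst case, not knowing the groups costs a logarithm, while not knowing their size costs an iterated logarithm. All proofs are in Supplementary Material A.

## 4 OPTIMIZATION

The harmonic objective can be minimized with the game used for BPF, which follows Chen et al. (2017), after changing the adversary's feasible set. On $n$ samples, let $\omega_i=\int_{(i-1)/n}^{i/n}w^\circ$, and let $\mathcal Q$ be the convex hull of the permutations of $\omega$. Then $W_{w^\circ}(h)=\max_{q\in\mathcal Q}\langle q,\ell_h\rangle$. Euclidean projection onto $\mathcal Q$ takes $O(n\log n)$ time (Blondel et al. (2020)).

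---

**Algorithm 1** Size-Blind Fairness

**Require:** dataset, interval $[\rho_0,\rho_1]$, number of rounds $T$, step size $\eta$

Set $q^1=(1/n,\dots,1/n)$. For $t=1,\dots,T$:

1. Find $h^t\in\mathcal H$ minimizing $\langle q^t,\ell_h\rangle$ to additive accuracy $\gamma$.
2. Set $q^{t+1}=\mathrm{Proj}_{\mathcal Q}(q^t+\eta\,\ell_{h^t})$.

**Return** $\hat h=\frac1T\sum_th^t$.

---

**Lemma 4.1.** *Suppose the losses of $h^1,\dots,h^T$ are at most $B$, and let $\eta=1/(nB\sqrt{C\rho_0T})$. Put $\delta=\gamma+B/\sqrt{C\rho_0T}$. Under the empirical distribution, for all $\rho\in[\rho_0,\rho_1]$,*

$$\mathrm{Reg}_\rho(\hat h)\le\log C+eC\delta+2\sqrt{eC\delta}.$$

By Lemma 3.1, a population excess-risk bound for the single objective $W_{w^\circ}$ likewise gives a population guarantee at all these sizes.

## 5 NUMERICAL RESULTS

Table 1 evaluates the formulas above. These are worst-case values, and we report no experiments. The first row is the range of sizes used by Martinez et al. (2021).

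| Sizes | BPF at $r=\rho_1$, $\epsilon=0$ | One harmonic classifier | Two harmonic classifiers |
|---|---|---|---|
| $[0.15,0.5]$ | 1.20 | 0.37 | 0.20 |
| $[10^{-2},1]$ | 4.61 | 0.99 | 0.61 |
| $[10^{-4},1]$ | 9.21 | 1.48 | 0.99 |
| $[10^{-6},1]$ | 13.82 | 1.81 | 1.26 |

Table 1: Largest regret over the interval and over all instances, in nats.

For binary labels and unrestricted classifiers, the price over all sizes is $\log\frac32\approx0.41$, compared with the trivial bound $\log2\approx0.69$. For $K=1000$ these numbers are $2.01$ and $6.91$. Relative to the scale of the loss, knowing the size therefore matters more in the binary case.

The Brier price is $9/32$ for $K=2$. It is constant, about $0.366$, for all $K\ge10$, because the optimal vector $v$ is then supported on ten labels.

## 6 DISCUSSION

The group size in BPF can be replaced by a wide interval at a doubly logarithmic cost. Harmonic rank weights attain the smallest possible worst-case cost, and they depend on neither the data nor the hypothesis class.

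The guarantees are additive and require convexity in the predicted probabilities. For neural networks they therefore concern ensembles. Future work includes the exact joint dependence on $K$ and $\rho_0$, which we determine only up to an additive constant, and the Brier price on a prescribed interval.

## A SUPPLEMENTARY MATERIAL

We use the Hardy–Littlewood rearrangement inequality in the following form. If $U$ is uniform on $(0,1)$, with any joint law with $(X,Y)$, then

$$E[\sigma(U)\ell_h]\le W_\sigma(h). \tag{5}$$

Equality holds for every spectrum when $\ell_h=\ell_h^\downarrow(U)$ almost surely. We call such a $U$ a *rank* of $h$. A rank always exists if ties are broken by independent randomization.

We also use a consequence of Jensen's inequality. If $h$ gives total probability $s$ to a set of $N$ labels, its average loss on those labels is at least $\log(N/s)$.

### A.1 PROOF OF LEMMA 3.1

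Write $f_h=h_Y(X)$. Fix $g\in\mathcal H$ and $s>0$, and let

$$k=\frac{h+sg}{1+s}\in\mathcal H,\qquad\text{so that}\qquad \ell_k\le\ell_h+s. \tag{6}$$

Both $W_w(h)$ and $W_w(k)$ are finite, because $\mathcal H$ contains the uniform classifier. Let $U$ be a rank of the perturbed classifier $k$. Let $E_w$ and $E_\sigma$ denote expectation after reweighting by $w(U)$ and $\sigma(U)$, respectively.

By near-optimality of $h$ and (5),

$$E_w\ell_k=W_w(k)\ge W_w(h)-\delta\ge E_w\ell_h-\delta.$$

Jensen's inequality gives $E_w[f_h/f_k]\ge e^{-\delta}\ge1-\delta$. Since $f_h+sf_g=(1+s)f_k$, it follows that

$$E_w[f_g/f_k]\le1+\delta/s. \tag{7}$$

Now suppose $W_\sigma(g)<\infty$. By (5), Jensen's inequality and (7),

$$\begin{aligned}W_\sigma(k)-W_\sigma(g)&\le E_\sigma\log\frac{f_g}{f_k}=D(\sigma\|w)+E_\sigma\log\frac{w(U)f_g}{\sigma(U)f_k}\\&\le D(\sigma\|w)+\log E_w\frac{f_g}{f_k}\le D(\sigma\|w)+\frac\delta s.\end{aligned}$$

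It remains to return from $k$ to $h$. By (6), the function $\psi=\ell_h^\downarrow+s-\ell_k^\downarrow$ is nonnegative on $\{w>0\}$. Near-optimality gives $\int w\psi\le\delta+s$. Hence

$$W_\sigma(h)-W_\sigma(k)\le\int\sigma\psi\le M(\delta+s).$$

Add the last two bounds and take the infimum over $g$ and $s>0$. ∎

### A.2 PROOF OF LEMMA 3.2

Take disjoint blocks of labels $\mathcal Y_1,\dots,\mathcal Y_n$ of sizes $N_i=n^{2(n-i)}$. Draw a uniform block and then a uniform label in that block. Given a label in block $i$, let $U$ be uniform on $I_i=((i-1)/n,i/n]$.

For a classifier $h$, let $h_i$ be the total probability it gives to block $i$, and set $v_h=nh_i$ on $I_i$. Put $\sigma_i=\int_{I_i}\sigma$. By (5),

$$W_\sigma(h)\ge\sum_i\sigma_i\log(N_i/h_i).$$

Let $g$ spread mass $g_i=(1-1/n)\sigma_i+1/n^2$ uniformly over block $i$. Since $N_i/g_i\ge N_i=n^2N_{i+1}\ge N_{i+1}/g_{i+1}$, the variable $U$ is a rank of $g$. Therefore

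$$R^*(\sigma)\le\sum_i\sigma_i\log(N_i/g_i)\le\sum_i\sigma_i\log(N_i/\sigma_i)+2/n.$$

Let $\bar\sigma=n\sigma_i$ on $I_i$. Subtracting the two bounds gives

$$\mathrm{Reg}_\sigma(h)\ge\sum_i\sigma_i\log\frac{\sigma_i}{h_i}-\frac2n=D(\sigma\|v_h)-D(\sigma\|\bar\sigma)-\frac2n.$$

Using $\log x\le x-1$ and the monotonicity of $\sigma$,

$$D(\sigma\|\bar\sigma)\le\sum_{i:\sigma_i>0}\int_{I_i}\sigma\,\frac{\sigma-\bar\sigma}{\bar\sigma}\le\frac1n\sum_i\Big(\sup_{I_i}\sigma-\inf_{I_i}\sigma\Big)\le\frac{\|\sigma\|_\infty}n.$$

This proves the first claim.

For the second, minimizers $h_n$ exist because $W_w$ is lower semicontinuous on the simplex. The first claim, applied to $w$, gives $D(w\|v_{h_n})\to0$. By Pinsker's inequality, $v_{h_n}\to w$ in $L^1$. Now apply the first claim to $\sigma$ and use the lower semicontinuity of relative entropy. ∎

### A.3 PROOF OF THEOREM 3.3

Let $B$ bound all spectra in $\Sigma$. For the lower bound, apply Lemma 3.2 to each of $h_1,\dots,h_m$. In the $n$-th instance, $\pi_m(\Sigma)$ is at least the claimed value minus $(B+2)/n$. Let $n\to\infty$.

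For the upper bound, fix densities $w_1,\dots,w_m$ and $\epsilon\in(0,1)$. Let $\tilde w_j$ be the non-increasing rearrangement of $(1-\epsilon)w_j+\epsilon$. The rearrangement inequality gives

$$D(\sigma\|\tilde w_j)\le D(\sigma\|w_j)-\log(1-\epsilon)\qquad(\sigma\in\Sigma).$$

Also $\sigma\le(B/\epsilon)\tilde w_j$. Choose $h_j$ with $\mathrm{Reg}_{\tilde w_j}(h_j)\le\delta$ and apply Lemma 3.1. Let $\delta\to0$ and then $\epsilon\to0$. ∎

### A.4 PROOF OF THEOREM 3.4

*Upper bound.* The function $w^\circ$ is a spectrum. For $\rho\in[\rho_0,\rho_1]$ we have $u_\rho\le eCw^\circ$ and

$$\int_0^\rho\log(Cw^\circ)=-\rho_0\log\rho_0-\int_{\rho_0}^\rho(1+\log t)\,dt=-\rho\log\rho.$$

Thus $D(u_\rho\|w^\circ)=\log C$, and Lemma 3.1 gives the claim about $h^\circ$. For general $m$, split the interval into $m$ pieces of logarithmic length $L/m$ and use the harmonic spectrum of each piece in Theorem 3.3.

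*Lower bound.* Let $w$ be a density bounded away from zero, let $c\ge1$, and set

$$G=\{\rho\in[\rho_0,\rho_1]:D(u_\rho\|w)\le\log c\}.$$

We claim that

$$\int_G\frac{d\rho}\rho\le e(c-1). \tag{8}$$

Put $v=cw$ and $F(\rho)=\rho\log\rho+\int_0^\rho\log v$. Then $F$ is absolutely continuous and $G=\{F\ge0\}\cap[\rho_0,\rho_1]$. Assume $G$ is nonempty and let $s=\min G$. By Jensen's inequality,

$$\int_0^sv\ge e^{F(s)/s}\ge1+F(s)/s.$$

Almost everywhere, $v(\rho)=e^{F'(\rho)}/(e\rho)\ge(1+F'(\rho))/(e\rho)$. On $[s,\rho_1]$, the positive part $F_+$ has derivative $F'\mathbf 1_G$ almost everywhere. Integration by parts gives

$$\int_G\frac{F'(\rho)}\rho\,d\rho=\frac{F_+(\rho_1)}{\rho_1}-\frac{F(s)}s+\int_s^{\rho_1}\frac{F_+(\rho)}{\rho^2}\,d\rho\ge-\frac{F(s)}s.$$

Combining these estimates,

$$c\ge\int_0^sv+\int_Gv\ge1+\Big(1-\frac1e\Big)\frac{F(s)}s+\frac1e\int_G\frac{d\rho}\rho.$$

Since $F(s)\ge0$, this proves (8).

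Suppose $m$ densities achieve value at most $\log c$ in Theorem 3.3. Mixing them with the uniform density, at an arbitrarily small increase in $c$, makes them bounded away from zero. Their sets $G$ cover the interval, so (8) gives $L\le em(c-1)$. ∎

### A.5 PROOF OF LEMMA 3.5

Write $w=w_{r,\epsilon}$. Either $u_\rho\le Mw$ for some $M$, or $D(u_\rho\|w)=\infty$. Lemmas 3.1 and 3.2 therefore give the first claim. The values for $\epsilon=0$ follow by substitution.

Since $w\le1/r$ everywhere and $w\le1$ on $(r,1)$,

$$D(u_\rho\|w)\ge\log(1/\rho)-\min\{1,r/\rho\}\log(1/r).$$

Let $s=\rho_0^{2/3}$. If $s>1/e$, the claimed lower bound is negative, so assume $s\le1/e$. If $r\ge s$, the choice $\rho=\rho_0$ gives at least $\frac13\log(1/\rho_0)$. If $r<s$, then $r\log(1/r)\le s\log(1/s)$. The choice $\rho=2s$ now gives at least $\frac12\log(1/s)-\log2$, as required. ∎

### A.6 PROOF OF THEOREM 3.6

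**(a)** For $\rho\le\rho'$ we have $W_{\rho'}\le W_\rho\le(\rho'/\rho)W_{\rho'}$. Hence $R^*$ is continuous and non-increasing. Let $\Delta=R^*(\rho_0)-R^*(\rho_1)$. If $\Delta=0$, near-minimizers at $\rho_0$ suffice.

Otherwise, fix $J$ and put $\tau=\Delta/J$. Choose $\rho_0=r_0<\dots<r_J=\rho_1$ with $R^*(r_j)=R^*(\rho_0)-j\tau$, and choose $h_j$ with $\mathrm{Reg}_{r_j}(h_j)\le\tau$. Define

$$h=\frac1Z\Big(h_0+(1-e^{-\tau})\sum_{j=1}^Jh_j\Big),\qquad Z=1+J(1-e^{-\tau})\le1+\Delta.$$

The map $h\mapsto e^{-W_\rho(h)}$ is concave, because it is an infimum of geometric means of $f_h$. For $\rho\in[r_k,r_{k+1}]$ and $j\le k$, we have $W_\rho(h_j)\le R^*(\rho_0)-j\tau+\tau$. Therefore

$$e^{-W_\rho(h)}\ge\frac{e^{-R^*(\rho_0)-\tau}}Z\Big(1+(1-e^{-\tau})\sum_{j=1}^ke^{j\tau}\Big)=\frac{e^{-R^*(\rho_0)+(k-1)\tau}}Z\ge\frac{e^{-R^*(\rho)-2\tau}}Z.$$

Let $J\to\infty$.

**(b)** The upper bound follows from (a), since $0\le R^*\le\log K$.

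For the lower bound, let $X\in\{0,\dots,J\}$ have masses $p_j\propto\epsilon^j$, and let $Y=1$ always. Put $S_j=K^{j/J}$, $c_0=1$, and $c_j=S_j-S_{j-1}$ for $j\ge1$. Write $f_h(j)$ for the probability that $h$ gives to label 1 at $X=j$. The class

$$\mathcal H=\Big\{h:\sum_jc_jf_h(j)\le1\Big\}$$

is convex and contains the uniform classifier.

Fix $j$. The class contains a classifier $g$ with $f_g(i)=(1-\epsilon)/S_j$ for $i\le j$ and $f_g(i)=\epsilon/K$ for $i>j$. Since $\sum_{i>j}p_i\le p_j\epsilon/(1-\epsilon)$, as $\epsilon\to0$ we get

$$R^*(p_j)\le\log\frac{S_j}{1-\epsilon}+\frac\epsilon{1-\epsilon}\log\frac K\epsilon=\log S_j+o(1).$$

On the other hand, $W_{p_j}(h)\ge-\log f_h(j)$. Regret at most $\log c$ at all the sizes $p_j$ therefore forces $f_h(j)\ge(1-o(1))/(cS_j)$ for all $j$. The constraint defining $\mathcal H$ gives

$$c\ge(1-o(1))\sum_j\frac{c_j}{S_j}=(1-o(1))\big(1+J(1-K^{-1/J})\big).$$

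Let $\epsilon\to0$ and then $J\to\infty$.

**(c)** We treat both losses together. The Brier score is $\ell(v,j)=1-2v_j+\|v\|_2^2$. Let $b_j$ be the smallest possible average loss over $j$ labels. It equals $\log j$ for cross-entropy and $1-1/j$ for the Brier score. We show that the supremum equals

$$\kappa=\min_{v\in\Delta^{K-1}}\max_j\,[\ell(v,j)-b_j].$$

Let $J$ be the position of $Y$ when the labels are sorted by decreasing $p(y\mid X)$, with ties broken by index. For any classifier $g$ and input $x$, at most $j-1$ labels have loss below $b_j$. Thus $P(\ell_g\ge b_j)\ge P(J\ge j)$ for all $j$, and $\ell_g$ stochastically dominates $b_J$. Take $v$ attaining $\kappa$. The classifier that gives $v_j$ to the label in position $j$ has loss at most $b_J+\kappa$, so its regret is at most $\kappa$ at every size.

Conversely, take no features and label masses $p_j\propto\epsilon^j$. Every prediction $v$ has $W_{p_j}(v)\ge\ell(v,j)$. Mix the uniform distribution on the first $j$ labels with an $\epsilon$ fraction of the uniform distribution on all labels. As in (b), this shows $R^*(p_j)\le b_j+o(1)$. The price is therefore at least $\kappa-o(1)$.

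For cross-entropy, the conditions $v_j\ge e^{-\kappa}/j$ give $\kappa=\log H_K$.

For the Brier score, the objective at $z$ is $\|z\|_2^2+\max_j(1/j-2z_j)$. At the stated $v$ it equals $\|v\|_2^2+\theta$. For any $z$, bounding the maximum below by its $v$-weighted average shows that the objective is at least

$$\|z\|_2^2-2\langle v,z\rangle+\sum_jv_j/j=\|z-v\|_2^2+\|v\|_2^2+\theta.$$

**(d)** The upper bound follows from (b) and Theorem 3.4.

For the lower bound, let $n=\min\{\lfloor\log_2(K+1)\rfloor,\,1+\lfloor\log_2(1/\rho_0)\rfloor\}$. Then $n\ge\Lambda$, since $2^{k+1}-2\le e^k$ for integers $k\ge1$. Take no features and $n$ blocks, where block $i$ has $N_i=2^{n-i}$ equiprobable labels. Give the first $j$ blocks total mass $r_j=2^{j-n}\ge\rho_0$. Any unused labels have mass zero.

Let $q_{ij}$ be the conditional probability of block $i$ given the first $j$ blocks. Then

$$\sum_jq_{ij}\le\sum_{j\ge i}\frac{r_i}{r_j}\le2,\qquad d_j:=\sum_iq_{ij}(j-i)=\sum_{k=1}^{j-1}2^{-k}\le1.$$

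For fixed $j$, some classifier gives each label in block $i$ probability at least $4^{-(j-i)_+}/(3N_j)$, because these numbers sum to less than one. Hence $R^*(r_j)\le\log(3N_j)+d_j\log4$.

A classifier $h$ with block probabilities $h_i$ satisfies

$$W_{r_j}(h)\ge\log N_j+d_j\log2-\sum_iq_{ij}\log h_i.$$

Thus $\mathrm{Reg}_{r_j}(h)\ge-\sum_iq_{ij}\log h_i-\log6$. Average over $j$. The probability vector $\bar q_i=\frac1n\sum_jq_{ij}$ has entries at most $2/n$, so

$$-\sum_i\bar q_i\log h_i\ge-\sum_i\bar q_i\log\bar q_i\ge\log(n/2).$$

Some size therefore has regret at least $\log(n/12)$. ∎

### A.7 PROOF OF THEOREM 3.7

*Upper bounds.* Suppose $w\ge\kappa>0$ and $\mathrm{Reg}_w(h)\le\delta$. Fix a group with $p(a)\ge\rho$ and a classifier $g$ with $R_a(g)<\infty$. Define $k$ as in (6). Jensen's inequality and (7) give

$$R_a(k)-R_a(g)\le\log E[f_g/f_k\mid A=a]\le\log\frac{1+\delta/s}{\kappa\rho}.$$

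The variable $\ell_h+s-\ell_k$ is nonnegative. Its mean is $\int\psi\le(\delta+s)/\kappa$, with $\psi$ as in A.1. Hence $R_a(h)-R_a(k)\le(\delta+s)/(\kappa\rho)$. Adding the two bounds yields

$$B_\rho(h)\le\log\frac1{\kappa\rho}+\inf_{s>0}\Big(\frac\delta s+\frac{\delta+s}{\kappa\rho}\Big).$$

The last term is zero at $\delta=0$ and tends to zero with $\delta$. Taking $w=1$ gives the upper bound in (a). Taking $w=w^\circ$ and $\kappa=1/(eC)$ gives (b).

*Lower bound in (a).* Fix a rational $\theta\in(\rho,1)$ and an integer $N$ with $\theta N$ integral. Take no features and let $\mathcal H$ be the whole simplex. There are $N$ equiprobable labels of total mass $\rho/\theta$, and one extra label with the remaining mass.

Given $h$, let $S$ consist of the $\theta N$ labels, among the first $N$, to which $h$ gives the least probability. Then $p(S)=\rho$, so $\{S,S^c\}$ is an admissible partition. Since $h$ gives $S$ probability at most $\theta$, its risk on $S$ is at least $\log N$.

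Let $g$ spread mass $1-2\epsilon$ uniformly on $S$, spread $\epsilon$ uniformly on the other $N-\theta N$ labels, and put $\epsilon$ on the extra label. Its risk on $S$ is $\log(\theta N/(1-2\epsilon))$. Its risk on $S^c$ is at most

$$\beta\log N+\log(1/\epsilon),\qquad \beta=\frac{\rho/\theta-\rho}{1-\rho}<1.$$

For $N$ large enough, independently of $h$, the first risk is the larger. Thus $B_\rho(h)\ge\log((1-2\epsilon)/\theta)$ for every $h$. Let $\epsilon\downarrow0$ and $\theta\downarrow\rho$.

*Part (c).* Again take no features and the whole simplex. Let there be $N$ equiprobable labels of total mass $\rho$, and one label of mass $1-\rho\ge\rho$. If $h$ gives the last label probability $t$, then

$$W_\rho(h)\ge\max\Big\{\log\frac1t,\ \log\frac N{1-t}\Big\}\ge\log(N+1).$$

Equality throughout holds only for the uniform classifier, which is therefore the BPF solution. Now let $A$ be an independent fair coin. The informed minimax risk is the entropy of $Y$, which is at most $\rho\log N+\log2$. The risk of BPF is $\log(N+1)$. ∎

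### A.8 PROOF OF LEMMA 4.1

Every $q\in\mathcal Q$ satisfies $\|q-q^1\|_2^2\le\|\omega\|_2^2\le\omega_1\le1/(nC\rho_0)$, and $\|\ell_{h^t}\|_2^2\le nB^2$. Projected gradient ascent satisfies (Zinkevich (2003))

$$\sum_t\langle q-q^t,\ell_{h^t}\rangle\le\frac{\|q-q^1\|_2^2}{2\eta}+\frac\eta2\sum_t\|\ell_{h^t}\|_2^2\le B\sqrt{\frac T{C\rho_0}}.$$

Since $q^t\in\mathcal Q$, each round has $\langle q^t,\ell_{h^t}\rangle\le R^*(w^\circ)+\gamma$. Convexity of the loss then gives

$$W_{w^\circ}(\hat h)\le\max_{q\in\mathcal Q}\frac1T\sum_t\langle q,\ell_{h^t}\rangle\le R^*(w^\circ)+\delta.$$

Apply Lemma 3.1 with $M=eC$ and $D(u_\rho\|w^\circ)=\log C$, as computed in A.4. ∎
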